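\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Propaganda, Alternative Media, and\\ the Reversal of Accountability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Raiha, and Shotts show that an alternative media of intermediate reliability can destroy electoral accountability when the incumbent may be an aspiring autocrat. We extend their two-policy model to any finite signal that depends only on whether the policy was correct and on the autocrat's presence and choice of manipulation. For a challenger whose value lies between those of the two regular types, two numbers determine whether accountability is possible, breaks down, or reverses, with mixed and asymmetric equilibria allowed. Under reversal, a competent incumbent deliberately chooses the wrong policy in every equilibrium in which regular incumbents do not pool on one policy. If such sabotage is not too costly and the average regular incumbent is better than the challenger, reversal occurs under the original media technology, and it can fill the entire interval on which accountability fails. For a fixed propaganda technology, we also give the exact effort cost up to which accountability survives every alternative media. With the original mainstream media, the original cutoff is the worst case among outlets that are informed only about subversion.
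\end{abstract}

\noindent Where a leader may secretly control the press, good coverage is ambiguous. It may reflect good government, or it may have been ordered. Bad coverage is easier to read, because it shows that the press is still free. A democratic leader who expects to be accused of capturing the media may therefore have a reason to seek criticism.

Li, Raiha, and Shotts (2022), henceforth LRS, study elections in this setting. Their voter hears from a mainstream media that may be captured, and from an alternative media that either exposes capture truthfully or alleges it regardless of the facts. Their main result concerns symmetric equilibria with a moderately appealing challenger. It says that accountability fails when the probability of malice lies between two thresholds, so that accusations are believed and yet are frequent enough to discourage effort. We ask how far this result depends on their media technology, and what replaces accountability when it fails.

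We keep their two equally likely states and three types of incumbent, and we assume that the challenger is better than an incompetent incumbent and worse than a competent one. The voter may observe any finite signal about whether the policy was correct and whether the incumbent is subversive. The subversive type may choose among finitely many ways of manipulating that signal. Proposition 1 sorts all such environments into three regimes, using two numbers computed from the voter's problem. It covers mixed and asymmetric equilibria, setting aside only those in which regular incumbents pool on one policy.

One of the regimes is absent from the analysis of LRS. In it, competent incumbents pay to learn the correct policy and then choose the other one. Proposition 2 shows that this happens in their own environment. Within their failure interval, it happens exactly when the average regular incumbent is better than the challenger and sabotage is cheap relative to the risk of a false accusation. If sabotage costs no more than honest effort, this can be true throughout the interval.

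Proposition 3 fixes the mainstream signal and the propaganda technology, and considers all alternative media at once. It gives the largest effort cost at which accountability always survives. With the mainstream media of LRS, it shows that their condition for immunity against one family of outlets is necessary and sufficient for immunity against every outlet informed only about subversion. It also determines when some such outlet can cause reversal. Two corollaries treat voters who sometimes learn the state, an extension that LRS propose, and content moderation.

Our analysis belongs to the literature on media and political agency (Besley and Prat 2006, Ashworth and Shotts 2010, Wolton 2019). That additional information can weaken career incentives is well known (Dewatripont, Jewitt, and Tirole 1999; Prat 2005). Ashworth, Bueno de Mesquita, and Friedenberg (2017) study the tension between effort and selection. Li and Hu (2022) characterize accountability by the incentive power of voters' signals, in a model without propaganda or sabotage.

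The idea that a good agent may act badly to avoid resembling a bad one is also established (Morris 2001; Ely and V\"alim\"aki 2003; Acemoglu, Egorov, and Sonin 2013), as is the idea that a principal may punish very good signals (Espinosa and Ray 2023). The closest mechanism is that of Szeidl and Szucs (2022), whose politician adopts harmful policies to avoid seeming part of an imagined elite conspiracy. Our voter has correct beliefs, and the distortion is triggered by the alternative media. Our proofs combine the minimax theorem with a standard envelope argument (see Milgrom and Segal 2002). The worst-case analysis uses the obedience constraints of Kamenica and Gentzkow (2011) and Bergemann and Morris (2016).

\section*{Model Setup}

The players and payoffs are those of LRS. An incumbent (she) chooses $x\in\{0,1\}$, which is correct if it equals a uniformly distributed state $\omega\in\{0,1\}$. She is subversive with probability $\sigma\in(0,1)$. Otherwise she is \emph{regular}, and a regular incumbent is a high type with probability $\pi\in(0,1)$ and a low type otherwise. She knows her type and values re-election at $1$. The voter (he) gets $1$, $0$, or $-s<0$ from re-electing a high, low, or subversive type. He gets $U_C$ from the challenger, and we assume $U_C\in(0,1)$.\footnote{LRS allow $U_C\in[-s,1]$, but all of their accountability equilibria have $U_C\in(0,1)$. Our comparisons are with the results as stated in the body of their article, which refers to Proposition 2 of an online appendix for a formal summary. They also report an extension there in which capture is a choice.}

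Low and subversive types are uninformed about $\omega$. A high type can remain uninformed at no cost. She can also \emph{work}, learning $\omega$ and choosing $x=\omega$ at cost $k>0$, or \emph{sabotage}, learning $\omega$ and choosing $x\ne\omega$ at cost $k'\ge k$. The payoffs of LRS give $k'=k$. A larger $k'$ represents distaste for doing harm, and $k'>1$ amounts to prohibiting sabotage. \emph{Net effort} $e\in[-1,1]$ is the probability that she works minus the probability that she sabotages.

The voter observes $x$ and a signal $z$ from a finite set $Z$. Under a regular incumbent, $z$ has distribution $P_1$ if the policy is correct and $P_0$ if it is not. A subversive incumbent privately chooses a manipulation $j$ from a finite menu, pays $\gamma_j\ge0$, and generates the distribution $Q_j$. We call these objects an \emph{environment}. The signal may combine any finite number of correlated outlets with direct observation of outcomes. It cannot depend on competence or effort except through the correctness of the policy.

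We study Perfect Bayesian equilibria in possibly mixed strategies. Off-path beliefs are unrestricted, except that a signal with $P_1(z)=P_0(z)=0$ is attributed to the subversive type. An equilibrium is \emph{symmetric} if the voter's decision depends only on $z$ and uninformed incumbents choose $x$ by an independent fair coin. It is \emph{pooling} if both regular types choose the same policy with probability one. Pooling involves no effort and is sustained by the threat of removal after the unused policy. LRS exclude it by imposing symmetry.

\section*{Equilibria}

Dividing the voter's gain from re-election by $1-\sigma$, the three types receive weights $a$, $-b$, and $-c$, where
\[
a=\pi(1-U_C),\qquad b=(1-\pi)U_C,\qquad c=\frac{\sigma}{1-\sigma}(s+U_C).
\]
All three numbers are positive. Let $d=a-b=\pi-U_C$.

A \emph{rule} $\rho:Z\to[0,1]$ gives the probability of re-election after each signal. Write $P\rho=\sum_zP(z)\rho(z)$ and define
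\[
W(\rho)=\frac{P_1\rho+P_0\rho}{2},\qquad I(\rho)=\frac{P_1\rho-P_0\rho}{2},\qquad D(\rho)=\max_j\,(Q_j\rho-\gamma_j).
\]
An uninformed regular incumbent wins with probability $W$. Work adds the \emph{incentive} $I$ to that probability, and sabotage subtracts it. The subversive type earns $D$. Call a rule \emph{$e$-optimal} if it maximizes
\[
J(\rho,e)=d\,W(\rho)+ae\,I(\rho)-c\,D(\rho).
\]
Let $I^+(e)$ be the largest incentive provided by an $e$-optimal rule. Net effort $e$ is a best response to $\rho$ exactly when $I(\rho)$ belongs to
\[
K(e)=\begin{cases}
[k,\infty)&\text{if }e=1,\\
\{k\}&\text{if }0<e<1,\\
[-k',k]&\text{if }e=0,\\
\{-k'\}&\text{if }-1<e<0,\\
(-\infty,-k']&\text{if }e=-1.
\end{cases}
\]

The voter's value $V(e)=\max_\rho J(\rho,e)$ is convex, and its slope is $a$ times the incentive he provides. Thus the more effort he expects, the more he rewards it. The same function bounds his payoff in asymmetric equilibria, which is why they produce no new kind of behavior apart from pooling. All proofs are in the Appendix.

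\begin{proposition}\label{p:general}
In every environment the following statements hold.
\begin{enumerate}
\item[(a)] A symmetric equilibrium with net effort $e$ exists if and only if some $e$-optimal rule has $I(\rho)\in K(e)$.
\item[(b)] If a non-pooling equilibrium has net effort in one of the sets $\{-1\}$, $(-1,0)$, $\{0\}$, $(0,1)$, $\{1\}$, then some symmetric equilibrium has net effort in the same set. If $e=\pm1$, that equilibrium can be chosen to use the average of the voter's rules after the two policies, and to give each type of incumbent the same payoff.
\item[(c)] Exactly one of three regimes obtains.

\emph{Accountability:} $I^+(1)\ge k$. Some symmetric equilibrium has $e=1$.

\emph{Breakdown:} $I^+(1)<k$ and $I^+(0)\ge-k'$. The high type never works in any equilibrium, and some symmetric equilibrium has $e=0$.

\emph{Reversal:} $I^+(1)<k$ and $I^+(0)<-k'$. A non-pooling equilibrium exists, and in every such equilibrium the high type sabotages with probability one.
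\end{enumerate}
\end{proposition}

An equilibrium with sabotage may exist in the other regimes too, simply because a voter who expects high types to fail will reward failure. Such an equilibrium is usually dismissed in favor of a more natural one. Under reversal there is no other non-pooling equilibrium to select.

\section*{Benchmark}

We now apply Proposition \ref{p:general} to the environment of LRS. The signal is $z=(y,r)$. The mainstream media praises ($y=+$) or criticizes ($y=-$) the policy. It praises a regular incumbent with probability $q\in(\frac12,1)$ if she is right and $1-q$ if she is wrong. The alternative media accuses ($r=S$) or clears ($r=NS$) her. It accuses a regular incumbent if it is malicious, which happens independently with probability $\phi$. A subversive incumbent has one costless manipulation, which produces $(+,S)$. Define
\[
\Delta=q-\tfrac12,\qquad A=aq-\tfrac b2,\qquad B=a(1-q)-\tfrac b2,
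\]
and, whenever the denominators are positive,
\[
\phi_e=1-\frac k\Delta,\qquad \phi_v=\frac cA,\qquad \phi_s=\frac{k'}\Delta,\qquad \phi_0=\frac{2c}{d}.
\]
The first two thresholds are those of LRS. Their main case, in which accountability is possible without an alternative media, is
\begin{equation}\tag{M}
B<0,\qquad A>c,\qquad k\le\Delta.
\end{equation}
In their notation, the first two inequalities say $\underline U<U_C<\overline U$.\footnote{LRS break the voter's ties in favor of the challenger, so their failure interval includes $\phi_v$. We allow any tie-breaking. They also include $B=0$ in their main case; parts (a) and (b) of Proposition \ref{p:benchmark} cover it.}

\paragraph{Accountability}
Suppose the voter expects no effort and $\pi>U_C$. LRS describe him as selecting on $r$ alone. But a propagandist never criticizes, so $(-,S)$ identifies a regular incumbent. She is worth $\pi$ and must be re-elected. If accusations are credible, the only losing signal is $(+,S)$. Sabotage reduces its probability by $\phi\Delta$, which exceeds the cost when $\phi>\phi_s$.

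\begin{proposition}\label{p:benchmark}
Consider the benchmark environment with $k\le\Delta$.
\begin{enumerate}
\item[(a)] There is accountability if and only if $B\le0\le A$ and either $\phi\le\phi_e$ or $\phi A\ge c$.
\item[(b)] If accountability fails, there is reversal if and only if $\pi>U_C$ and $\phi_s<\phi<\phi_0$.
\item[(c)] Under (M), accountability fails exactly when $\phi_e<\phi<\phi_v$, and there is reversal exactly when
\[
\pi>U_C\quad\text{and}\quad\max\{\phi_e,\phi_s\}<\phi<\phi_v.
\]
In that case, in every non-pooling equilibrium the high type sabotages and the voter re-elects the incumbent if and only if she is criticized.
\item[(d)] Assume (M), and let the subversive type also be able to stage criticism, producing $(-,S)$ at cost $\gamma\in[0,1]$. The failure interval is unchanged. Within it, there is reversal if and only if $\pi>U_C$ and $\gamma\phi>\phi_s$.
\end{enumerate}
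\end{proposition}

Under (M), if $\pi>U_C$ and $k'=k\le\Delta/2$, then $\phi_s\le\phi_e$ and reversal fills the whole failure interval. For example, take $\pi=\frac12$, $U_C=\frac25$, $q=\frac9{10}$, $s=1$, $\sigma=\frac1{11}$, and $k=k'=\frac15$. There is reversal for all $\phi\in(\frac12,\frac{14}{17})$. The policy is then correct with probability $\frac3{11}$, compared with $\frac12$ under no effort and $\frac8{11}$ under accountability.

\paragraph{Selection}
In part (c), the voter retains high types with probability $q$, low types with probability $\frac12$, and subversive types never. These are the probabilities that he obtains under accountability with a perfectly reliable alternative media. The damage from reversal therefore falls entirely on current policy. Part (d) shows that reversal requires criticism to be costly to fake. When $\gamma=0$ and $\pi>U_C$, a voter who expects no effort does select on $r$ alone in the failure interval, as LRS describe.

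\paragraph{Learning the state}
Suppose that, independently with probability $\eta$, the voter also learns $\omega$ before the election. Knowing that a policy was correct makes him more willing to dismiss an accusation. This creates a second threshold, $\phi_w=c/((2a-b)q)$, which is below $\phi_v/2$ under (M).

\begin{corollary}\label{c:learn}
Under (M), there is accountability in this environment if and only if
\[
k\le h(\phi):=(1-\eta)\Delta\bigl(1-\phi\mathbf 1\{\phi<\phi_v\}\bigr)+\frac\eta2\bigl(1-q\phi\mathbf 1\{\phi<\phi_w\}\bigr).
\]
If accountability fails, there is reversal if and only if $\pi>U_C$ and $\phi>\phi_s$.
\end{corollary}

For $0<\eta<1$, the function $h$ decreases strictly on $[0,\phi_w)$ and on $[\phi_w,\phi_v)$, and jumps up at the end of each. So for small $\eta>0$ and $k$ slightly below $h(\phi_w)$, accountability fails on two separate intervals of reliability.

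\section*{Alternative Media}

An observer rarely knows how alternative outlets produce their reports. We therefore ask which conclusions hold for all of them.

A \emph{baseline} is an environment with signal $y$, distributions $p_1,p_0$ for regular incumbents, and one costless manipulation with distribution $p_S$. An \emph{alternative media} adds a report $r$ from any finite set. Formally, it is a triple $(P_1,P_0,Q)$ of distributions of $(y,r)$ with marginals $(p_1,p_0,p_S)$. It is a \emph{watchdog} if $P_t(y,r)=p_t(y)T(r\mid y)$ for $t=0,1$ and a common kernel $T$. A watchdog may react to mainstream coverage and may know whether the incumbent is subversive, but it adds nothing about a regular incumbent's policy. The outlet of LRS is a watchdog.

Let $w_1=a-b/2$ and $w_0=b/2$. We assume $w_1>0$, so that under accountability the voter strictly wants to retain a regular incumbent known to be right. Condition (M) implies this. As functions of $y$, define
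\[
i=\frac{p_1-p_0}{2},\qquad G=w_1p_1-w_0p_0,\qquad g=G-cp_S.
\]
Here $g(y)$ is the voter's gain from re-election after $y$ when the high type works, and $G(y)$ is the part due to regular incumbents.

When $G(y)>0$, a watchdog can bring down at most a fraction $cp_S(y)/G(y)$ of regular incumbents before its accusations lose credibility. An outlet that also knows about policy can do more, because it can choose whether to attack incumbents who were right or those who were wrong. Writing $t_+=\max\{t,0\}$ and $0/0=0$, the resulting bounds are
\begin{align*}
k_W&=\sum_{y:\ i(y)>0,\ g(y)\ge0} i(y)\left(1-\frac{cp_S(y)}{G(y)}\right)+\sum_{y:\ i(y)<0<G(y)} i(y),\\
k_A&=\frac1{2w_1}\sum_y\left[g(y)_+-d_+\min\left\{p_0(y),\frac{w_1}{w_0}p_1(y)\right\}\right].
\end{align*}

\begin{proposition}\label{p:worst}
Fix a baseline and suppose $w_1>0$.
\begin{enumerate}
\item[(a)] There is accountability with every watchdog if and only if $k\le k_W$. There is accountability with every alternative media if and only if $k\le k_A$. When either inequality fails, an outlet in the corresponding class with two reports destroys accountability.
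\item[(b)] With the benchmark mainstream media and (M),
\[
k_W=\Delta(1-\phi_v),\qquad k_A=\frac{A-c-2a(1-q)d_+/b}{2a-b}.
\]
\item[(c)] In the setting of (b), some watchdog causes reversal if and only if
\[
\pi>U_C,\qquad k'<\Delta,\qquad\text{and}\qquad \frac{\phi_e}{\phi_v}+\frac{(\phi_s-\phi_e)_+}{\phi_0}<1.
\]
Three reports suffice.
\end{enumerate}
\end{proposition}

The inequality $k\le\Delta(1-\phi_v)$ is the condition $\phi_v\le\phi_e$ of LRS. Thus if none of their outlets destroys accountability, no watchdog does. Their outlets are not always the worst case for reversal. They require $\max\{\phi_e,\phi_s\}<\phi_v$, which is strictly stronger than the last inequality in (c) when $\phi_s>\phi_e$. A watchdog can then do more harm by using two grades of accusation. The grave one is believed even when work is expected, and it eliminates work. The milder one is believed when no effort is expected, and it makes sabotage profitable.

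Knowledge of policy can matter a great deal. In our numerical example $k_W=\frac6{85}$ but $k_A=0$, so every positive effort cost is vulnerable to some outlet.

\section*{Implications}

We close with two consequences of the analysis and a note on its scope.

\paragraph{Moderation and democratic backsliding}
In the failure interval, LRS find that removing autocrats comes at the price of accountability. A platform can ease this conflict without being able to tell true accusations from false ones. In the benchmark, let a platform commit publicly to a \emph{moderation policy}, a random map from $(y,r)$ to a finite set of messages. The voter sees $x$, $y$, and the message.

\begin{corollary}\label{c:moderation}
Assume (M) and $\phi>0$. Over all moderation policies and all equilibria with $e=1$, the largest probability of removing a subversive incumbent is $\min\{1,\phi_e/\phi\}$ if $\phi\le\phi_v$, and $0$ if $\phi>\phi_v$. In the first case it is attained by publishing each accusation with probability $\min\{1,\phi_e/\phi\}$ and otherwise reporting that there is none.
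\end{corollary}

Random deletion leaves the credibility of an accusation unchanged and lowers its frequency. In our example with $\phi=\frac35$, deleting one accusation in six replaces reversal with accountability, and five autocrats in six are still removed.

\paragraph{Electoral rewards for bad coverage}
A finding that criticized incumbents do better at the polls need not indicate inattentive or irrational voters. Under the conditions of Proposition \ref{p:benchmark}(c), it is the only non-pooling equilibrium pattern. The same conditions make competent leaders perform worse than incompetent ones, so policy records would give a misleading measure of their ability.

\paragraph{Scope}
Our results concern one election, equally likely states, and signals that treat the two policies alike. We have not addressed the dynamic model or the biased policy preferences that LRS also propose as extensions.

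\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Acemoglu, Daron, Georgy Egorov, and Konstantin Sonin. 2013. ``A Political Theory of Populism.'' \emph{Quarterly Journal of Economics} 128:771--805.

Ashworth, Scott, Ethan Bueno de Mesquita, and Amanda Friedenberg. 2017. ``Accountability and Information in Elections.'' \emph{American Economic Journal: Microeconomics} 9(2):95--138.

Ashworth, Scott, and Kenneth W. Shotts. 2010. ``Does Informative Media Commentary Reduce Politicians' Incentives to Pander?'' \emph{Journal of Public Economics} 94:838--847.

Bergemann, Dirk, and Stephen Morris. 2016. ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games.'' \emph{Theoretical Economics} 11:487--522.

Besley, Timothy, and Andrea Prat. 2006. ``Handcuffs for the Grabbing Hand? Media Capture and Government Accountability.'' \emph{American Economic Review} 96:720--736.

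Dewatripont, Mathias, Ian Jewitt, and Jean Tirole. 1999. ``The Economics of Career Concerns, Part I: Comparing Information Structures.'' \emph{Review of Economic Studies} 66:183--198.

Ely, Jeffrey C., and Juuso V\"alim\"aki. 2003. ``Bad Reputation.'' \emph{Quarterly Journal of Economics} 118:785--814.

Espinosa, Francisco, and Debraj Ray. 2023. ``Too Good to Be True? Retention Rules for Noisy Agents.'' \emph{American Economic Journal: Microeconomics} 15(2).

Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101:2590--2615.

Li, Anqi, and Lin Hu. 2022. ``Electoral Accountability and Selection with Personalized Information Aggregation.'' arXiv:2009.03761.

Li, Anqi, Davin Raiha, and Kenneth W. Shotts. 2022. ``Propaganda, Alternative Media, and Accountability in Fragile Democracies.'' \emph{Journal of Politics} 84(2). arXiv:1909.11836.

Milgrom, Paul, and Ilya Segal. 2002. ``Envelope Theorems for Arbitrary Choice Sets.'' \emph{Econometrica} 70:583--601.

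Morris, Stephen. 2001. ``Political Correctness.'' \emph{Journal of Political Economy} 109:231--265.

Prat, Andrea. 2005. ``The Wrong Kind of Transparency.'' \emph{American Economic Review} 95:862--877.

Szeidl, Adam, and Ferenc Szucs. 2022. ``The Political Economy of Alternative Realities.'' CEPR Discussion Paper 17767.

Wolton, Stephane. 2019. ``Are Biased Media Bad for Democracy?'' \emph{American Journal of Political Science} 63:548--562.

\endgroup

\section*{Appendix}

The function $J(\cdot,e)$ is continuous and concave, so the $e$-optimal rules form a nonempty compact convex set. If $e<e'$, $\rho$ is $e$-optimal, and $\rho'$ is $e'$-optimal, then $V(e')\ge J(\rho,e')$ and $V(e)\ge J(\rho',e)$ give
\begin{equation}\label{slope}
aI(\rho)\le\frac{V(e')-V(e)}{e'-e}\le aI(\rho').
\end{equation}

In an arbitrary equilibrium, let $\rho_x$ be the rule used after policy $x$. Put
\[
\bar\rho=\tfrac12(\rho_0+\rho_1),\qquad W^*=\max_xW(\rho_x),\qquad D^*=\max_xD(\rho_x).
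\]
The low and subversive types earn $W^*$ and $D^*$. Since $W$ is linear and $D$ is convex, $W(\bar\rho)\le W^*$ and $D(\bar\rho)\le D^*$. Work earns $W(\bar\rho)+I(\bar\rho)-k$ and sabotage earns $W(\bar\rho)-I(\bar\rho)-k'$. The average of these is less than $W^*$, so the high type never uses both.

\begin{proof}[Proof of Proposition \ref{p:general}]
(a) Fix symmetric policy choices with net effort $e$ and a lottery $\mu$ over manipulations. The voter faces the same problem after either policy. His normalized gain from $\rho$, plus the constant $c\sum_j\mu_j\gamma_j$, is
\[
L(\rho,\mu)=dW(\rho)+aeI(\rho)-c\sum_j\mu_j(Q_j\rho-\gamma_j).
\]
The voter maximizes $L$ and the subversive type minimizes it, so they both best respond exactly at its saddle points. The function $L$ is affine in each argument on a product of polytopes. By the minimax theorem, $\rho$ is part of a saddle point if and only if it maximizes $\min_\mu L(\rho,\mu)=J(\rho,e)$. The high type compares $W$, $W+I-k$, and $W-I-k'$, so she best responds if and only if $I(\rho)\in K(e)$. Uninformed incumbents are indifferent between the policies.

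It remains to check beliefs. The low type puts every $(x,z)$ with $P_1(z)+P_0(z)>0$ on the path. At other signals we may set $\rho(z)=0$, as the required beliefs dictate. This leaves $W$ and $I$ unchanged and does not raise $D$, so it preserves $e$-optimality.

(b) Take a non-pooling equilibrium. Let $H^*$ be the high type's payoff and $C=ke_++k'(-e)_+$ her expected cost. The voter's normalized gain, plus $c$ times the subversive type's expected cost of manipulation, is
\[
v=a(H^*+C)-bW^*-cD^*.
\]
If he instead used one rule $\rho$ after both policies, this quantity would be $L(\rho,\mu)\ge J(\rho,e)$, where $\mu$ is the equilibrium distribution of manipulations. Hence
\begin{equation}\label{lower}
v\ge V(e).
\end{equation}
If $e>0$, then $H^*+k=W(\bar\rho)+I(\bar\rho)$. Since $b,c>0$,
\begin{equation}\label{upper}
V(1)\ge J(\bar\rho,1)=a(H^*+k)-bW(\bar\rho)-cD(\bar\rho)\ge v+ak(1-e).
\end{equation}

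\emph{Case $e=1$.} The inequalities in (\ref{lower}) and (\ref{upper}) must all be equalities. So $\bar\rho$ is $1$-optimal, $W(\bar\rho)=W^*$, and $D(\bar\rho)=D^*$. As work is optimal, $I(\bar\rho)\ge k$. The proof of (a) then gives a symmetric equilibrium with rule $\bar\rho$ and the same payoffs.

\emph{Case $0<e<1$.} Now $H^*=W^*$. Evaluating $J(\cdot,0)$ at a rule $\rho_x$ with $W(\rho_x)=W^*$ gives $V(0)\ge dW^*-cD^*=v-ake$. Together with (\ref{lower}) and (\ref{upper}), this shows that the continuous function $F(t)=V(t)-akt$ satisfies
\[
F(e)\le\min\{F(0),F(1)\}.
\]
So $F$ attains its minimum over $[0,1]$ at some $t\in(0,1)$. For $t'\in(t,1]$, inequality (\ref{slope}) shows that every $t'$-optimal rule has $I\ge k$. A limit point of such rules as $t'\downarrow t$ is a $t$-optimal rule with $I\ge k$. Letting $t'\uparrow t$ likewise gives a $t$-optimal rule with $I\le k$. Some convex combination of the two has $I=k$, and (a) applies.

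\emph{Case $e<0$.} Exchange $P_1$ with $P_0$ and $k$ with $k'$. The two preceding cases did not use $k'\ge k$.

\emph{Case $e=0$.} As the equilibrium is non-pooling, each policy is chosen with positive probability by some uninformed regular type. Thus $W(\rho_0)=W(\rho_1)=W^*=H^*$, and
\[
J(\bar\rho,0)\ge dW^*-cD^*=v\ge V(0).
\]
So $\bar\rho$ is $0$-optimal. Neither work nor sabotage is profitable, so $I(\bar\rho)\in[-k',k]$, and (a) applies.

(c) If $I^+(1)\ge k$, apply (a). Otherwise (\ref{slope}) gives $I^+(e)<k$ for all $e$. By (a) and (b), no equilibrium then has $e>0$, since pooling equilibria have $e=0$. If also $I^+(0)\ge-k'$, then $I^+(0)\in K(0)$. If instead $I^+(0)<-k'$, then by (\ref{slope}) every $e$-optimal rule with $e\le0$ has $I<-k'$. This incentive lies in $K(e)$ exactly when $e=-1$, and (a) and (b) finish the proof.
\end{proof}

With one costless manipulation, $J$ is linear in $\rho$. The coefficient of $\rho(z)$ is
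\begin{equation}\label{coef}
w_1P_1(z)-w_0P_0(z)-cQ(z)\ \text{ at }e=1,\qquad
\tfrac d2\bigl(P_1(z)+P_0(z)\bigr)-cQ(z)\ \text{ at }e=0.
\end{equation}
To compute $I^+$, follow the sign of the coefficient, and at a zero coefficient re-elect if $P_1(z)>P_0(z)$. Note also that if $d\le0$ and some manipulation is costless, then $\rho=0$ is $0$-optimal. In that case $I^+(0)\ge0$ and reversal is impossible.

\begin{proof}[Proof of Proposition \ref{p:benchmark}]
Let $R_\pm=(1-\phi)\rho(\pm,NS)+\phi\rho(\pm,S)$. Then $I=\Delta(R_+-R_-)$ and
\[
J(\rho,e)=\left(\tfrac d2+ae\Delta\right)R_++\left(\tfrac d2-ae\Delta\right)R_--c\rho(+,S).
\]
Since $\frac d2+a\Delta=A$ and $\frac d2-a\Delta=B$,
\[
I^+(1)=\Delta\bigl[(1-\phi)\mathbf 1\{A\ge0\}+\phi\mathbf 1\{\phi A\ge c\}-\mathbf 1\{B>0\}\bigr].
\]
Comparing this with $k\in(0,\Delta]$ gives (a). If $d>0$, then $I^+(0)=-\Delta\phi\mathbf 1\{\phi<\phi_0\}$, which gives (b).

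The intervals in (c) follow because $A>d/2$, so $\phi_v<\phi_0$ when $d>0$. At $e=-1$ the coefficients of $R_+$ and $R_-$ are $B<0$ and $A>0$. As $0<\phi<1$, the unique $(-1)$-optimal rule re-elects exactly after criticism. By Proposition \ref{p:general}(b) it equals $\bar\rho$. It takes only the values $0$ and $1$, so $\rho_0=\rho_1=\bar\rho$.

For (d), write $t_\pm=\rho(\pm,S)$. The last term of $J$ becomes $-cD$, where $D=\max\{t_+,t_--\gamma\}\ge0$. At $e=1$, since $B<0$, every optimal rule has $R_-=0$, and we may take $t_-=0$. The remaining problem is the same as before, so $I^+(1)$ is unchanged.

Now let $e=0$, $d>0$, and $\phi_e<\phi<\phi_v$. Optimal rules re-elect after $NS$. Since $t_+\le D$ and $t_-\le D+\gamma$, the remaining terms of $J$ satisfy
\[
\tfrac{\phi d}{2}(t_++t_-)-cD\le\tfrac{\phi d\gamma}{2}-(c-\phi d)D.
\]
We have $d=A+B<A$, so $\phi d<c$. The unique optimum is therefore $t_+=0$, $t_-=\gamma$. This gives $I^+(0)=-\Delta\phi\gamma$.
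\end{proof}

\begin{proof}[Proof of Corollary \ref{c:learn}]
The signal now also records whether the policy was revealed to be right, revealed to be wrong, or not revealed. A subversive incumbent is right with probability $\frac12$. Apply (\ref{coef}) at $e=1$. Unrevealed outcomes contribute the first term of $h$. After a revealed mistake the voter removes the incumbent. After a revealed success he re-elects her, except possibly at $(+,S)$. There the coefficient is $\eta(w_1q\phi-c/2)$, which for $\eta>0$ is negative exactly when $\phi<\phi_w$. This gives the second term, so $I^+(1)=h(\phi)$. The identity $(2a-b)q=2A+b(1-q)$ shows that $\phi_w<\phi_v/2$.

If $\phi\ge\phi_v$, then $h(\phi)\ge\Delta\ge k$. So failure implies $\phi<\phi_v$, and hence $\phi d<c$. At $e=0$ with $d>0$, (\ref{coef}) shows that the voter removes the incumbent exactly after $(+,S)$, whatever he learns about $\omega$. Thus $I^+(0)=-\Delta\phi$.
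\end{proof}

\begin{proof}[Proof of Proposition \ref{p:worst}]
(a) We show that $k_W$ and $k_A$ are the infima of $I^+(1)$ over the two classes, and that two reports suffice to approach them. Proposition \ref{p:general}(c) then gives the claim.

Fix $y$ and suppress it from the notation. Given a rule, let $\beta_t=\sum_rP_t(y,r)\rho(y,r)\in[0,p_t]$ for $t=0,1$. The contribution of $y$ to the incentive is $(\beta_1-\beta_0)/2$. After $y$, a $1$-optimal rule does at least as well as always re-electing and as always removing. Dropping the nonpositive term due to the subversive type, we obtain
\begin{equation}\label{obey}
w_1\beta_1-w_0\beta_0\ge g_+.
\end{equation}

\emph{Lower bound for watchdogs.} Here $\beta_t=p_tR$, where $R=\sum_rT(r\mid y)\rho(y,r)\in[0,1]$. The contribution is $iR$, and (\ref{obey}) reads $GR\ge g_+$. If $G<0$, then $R=0$. If $G>0$, then $(1-cp_S/G)_+\le R\le1$. If $G=0$, always removing is optimal, and always re-electing is also optimal when $g\ge0$. In each case some optimal choice contributes at least the $y$-term of $k_W$, taken as zero if $y$ appears in neither sum. Hence $I^+(1)\ge k_W$.

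\emph{Sharpness for watchdogs.} Fix $\varepsilon\in(0,1)$. If $i>0$, $g\ge0$, and $p_S>0$, accuse every subversive incumbent, and accuse a regular one with probability $(1-\varepsilon)cp_S/G$. The coefficient after an accusation is $-\varepsilon cp_S<0$, so $R\le1-(1-\varepsilon)cp_S/G$. If $i<0<G$, accuse exactly the subversive incumbents, so that $R=1$. At every other $y$, never accuse. The contribution is then at most $i$ if $i>0$ and $g\ge0$, and at most zero otherwise. Summing gives $I^+(1)\le k_W+\varepsilon$.

\emph{Lower bound for all outlets.} Let $N=\min\{p_0,w_1p_1/w_0\}$. By (\ref{obey}), $\beta_0\le N$. Since $w_1-w_0=d$,
\begin{equation}\label{all}
\frac{\beta_1-\beta_0}{2}=\frac{w_1\beta_1-w_0\beta_0-d\beta_0}{2w_1}\ge\frac{g_+-d_+N}{2w_1}.
\end{equation}
Summing gives $I^+(1)\ge k_A$.

\emph{Sharpness for all outlets.} We always have $g_+\le w_1p_1$. If equality holds, then $p_1=0$ or $p_0=p_S=0$. The right side of (\ref{all}) is then $p_1/2$, which no contribution can exceed.

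Suppose instead that $g_+<w_1p_1$. Put $\beta_0^*=N\mathbf 1\{d>0\}$ and $\beta_1^*=(g_++w_0\beta_0^*)/w_1$. This pair gives equality in (\ref{obey}) and (\ref{all}). It has $\beta_1^*\le p_1$: use $N\le p_0$ if $g>0$, and $w_0N\le w_1p_1$ if $g\le0$. Let the outlet endorse or denounce the incumbent, with
\[
P_1(y,\text{endorse})=(1-\varepsilon)\beta_1^*+\varepsilon p_1,\qquad
P_0(y,\text{endorse})=(1-\varepsilon)\beta_0^*,\qquad Q(y,\text{endorse})=0.
\]
The coefficient after endorsement is $(1-\varepsilon)g_++\varepsilon w_1p_1>g_+$. The two coefficients sum to $g$, so the other is negative. Every optimal rule therefore follows the report. As $\varepsilon\to0$, the contribution tends to the right side of (\ref{all}), and $I^+(1)\to k_A$.

(b) Here $i(\pm)=\pm\Delta$, $G(+)=A$, $G(-)=B<0$, and $p_S(+)=1$. So $k_W=\Delta(1-c/A)$ and $\sum_yg(y)_+=A-c$. Also $A>0$ gives $N(+)=1-q$, and $B<0$ gives $N(-)=(1-q)w_1/w_0$. These sum to $2a(1-q)/b$.

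(c) Reversal requires $d>0$, so assume this. Write $T(r)=T(r\mid+)$ and $Q(r)=Q(+,r)$, and define
\[
E_1=\{r:AT(r)<cQ(r)\}\ \subseteq\ E_0=\{r:\tfrac d2T(r)<cQ(r)\}.
\]
Let $f_1=T(E_1)$ and $f_0=T(E_0)$. After criticism the voter removes the incumbent at $e=1$ and re-elects her at $e=0$. By (\ref{coef}), $I^+(1)=\Delta(1-f_1)$ and $I^+(0)=-\Delta f_0$. So there is reversal if and only if $f_1>\phi_e$ and $f_0>\phi_s$.

If these inequalities hold, then $\phi_s<1$ and
\[
c\ge cQ(E_0)\ge Af_1+\tfrac d2(f_0-f_1)
>\left(A-\tfrac d2\right)\phi_e+\tfrac d2\max\{\phi_e,\phi_s\}
=A\phi_e+\tfrac d2(\phi_s-\phi_e)_+.
\]
Dividing by $c$ gives the stated condition.

Conversely, under the stated conditions we can choose numbers $\phi_e<u_1<u_0<1$ with $u_0>\phi_s$ and $Au_1+\frac d2(u_0-u_1)<c$. Take three reports with $T$-probabilities $u_1$, $u_0-u_1$, and $1-u_0$. Divide $Q$ between the first two, giving the first more than $Au_1/c$ and the second more than $d(u_0-u_1)/(2c)$. The first lies in $E_1$ and both lie in $E_0$. Hence $f_1>\phi_e$ and $f_0>\phi_s$.
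\end{proof}

\begin{proof}[Proof of Corollary \ref{c:moderation}]
A moderation policy defines an environment, so by Proposition \ref{p:general}(b) it suffices to consider symmetric equilibria. Let $t_S$ and $t_N$ be the probabilities of removal when the unmoderated signal is $(+,S)$ and $(+,NS)$. A subversive incumbent is removed with probability $t_S$, and a praised regular one with probability $f=\phi t_S+(1-\phi)t_N$.

Work requires $k\le I\le\Delta(1-f)$, so $\phi t_S\le f\le\phi_e$. The voter could always re-elect after praise, so $ct_S\ge Af\ge A\phi t_S$. This forces $t_S=0$ when $\phi>\phi_v$, and in that case an equilibrium with $e=1$ exists by Proposition \ref{p:benchmark}.

For $\phi\le\phi_v$, publish accusations with probability $\tau=\min\{1,\phi_e/\phi\}$. At $e=1$, the coefficient after praise is $\tau(A\phi-c)\le0$ with a published accusation, and $A(1-\tau\phi)-c(1-\tau)\ge0$ without one. After criticism it is nonpositive. So it is optimal to re-elect exactly after praise with no published accusation. This rule has $I=\Delta(1-\tau\phi)\ge k$ and $t_S=\tau$.
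\end{proof}

\end{document}
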